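# Tight Convergence Rates of Distributed Gradient Methods under Heterogeneous Time-Varying Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time projected gradient consensus method for minimizing a sum of convex functions over a network. For one constant delay $\tau$ and a sufficiently small gain $\beta$, Doan, Beck and Srikant bounded the error of time-averaged estimates by $\mathcal O(\tau^3\ln t/\sqrt t)$. They asked what happens when delays differ between links and change with time. We answer this question and determine the rate up to a universal constant. For every irreducible doubly stochastic weight matrix, every gain and every set of link delay bounds, the worst-case error at a large time $t$, under the best stepsizes, is of order
$$CR\sqrt{H(\beta^{-1}+\bar\tau)/t}.$$
Here $C$ is the sum of the Lipschitz constants, $R$ is the diameter of the constraint set, $H$ is the maximal hitting time of the weight matrix, and $\bar\tau$ is the weighted *average* of the delay bounds. The upper bound holds for the current estimate of every node, and needs neither symmetric weights nor smooth objectives.

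## 1 Introduction

When a data set is spread over many processors, fitting a model means minimizing a sum of functions, each available at only one node of a network. The nodes cooperate by exchanging estimates, and these are out of date when they arrive. Their age depends on the link and on the current traffic. We ask how much such delays slow down the distributed gradient method of [2]. Three lines of work are closest to this question.

1. *Gradient consensus with delays.* Doan, Beck and Srikant [1] consider a uniform constant delay $\tau$. With $\sigma_2$ the second singular value of the weight matrix, they require $\gamma=\sigma_2e^{\beta\tau}<1$ and obtain the rate $\mathcal O\big(n\tau^3\ln t/((1-\gamma)^2\sqrt t)\big)$ for time averages. Lin, Ren and Song [3] study asymptotic convergence of a related delayed scheme. For symmetric weights and varying delays, Wu et al. [4] prove convergence to the minimizers of a penalized problem, with rates under strong convexity. Zhou and Pu [5] treat smooth nonconvex objectives, also with symmetric weights.

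2. *Other algorithms.* Dual averaging with fixed link delays is analyzed in [6]. Even, Hendrikx and Massoulié [7] obtain rates that depend on individual link delays for smooth strongly convex problems. For synchronous networks, Scaman et al. [8] give a primal-dual method whose communication error decays as $1/t$. Our lower bound concerns the gradient consensus method and does not apply to these algorithms.

3. *Guarantees without averaging.* For the centralized subgradient method, linearly decaying stepsizes remove the logarithmic loss of the last iterate [9, 10]. For the discrete-time decentralized stochastic method, with symmetric weights and no delays, Wu, Yin, Dai and Wang [11] recently proved last-iterate rates $\mathcal O(\ln t/\sqrt t)$, and $\mathcal O(1/\sqrt t)$ when the horizon is known.

**Main Contributions.** We analyze the algorithm of [1] under arbitrary bounded, heterogeneous, time-varying delays, the case left open there. We remove the restriction on the gain and bound the error of every node's current estimate. With suitable stepsizes the factor $\tau^3$ becomes $\sqrt{\bar\tau}$. The logarithm disappears if the weights are symmetric or the horizon is known. We also prove a matching lower bound for each network, gain and set of delay bounds, valid for all stepsizes. Finally, a variant with two auxiliary variables attains the same rate at all times without knowing anything about the delays. To our knowledge, neither the upper bounds nor this network-by-network characterization were previously available.

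Our proofs never estimate the disagreement between nodes. They follow a random walk backward in time, whose sequence of nodes is unaffected by the delays. Several ingredients come from elsewhere:

- Backward walks are the classical dual of voter and averaging dynamics [12].
- Correcting a Lyapunov function through a Poisson equation is standard in stochastic approximation [13].
- Our proof keeps one affine model per function, in the spirit of incremental methods with memory [14, 15]. Hitting times also govern the random-walk algorithm of [15].
- The linear stepsize schedule is that of [9, 10].
- The lower bound adapts the classical example of two nearly parallel lines for alternating projections, placed at distant nodes as in [8].

Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results, Section 5 evaluates them on examples, and Section 6 proves them. Section 7 concludes, and the appendix treats unknown and unbounded delays.

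**Notation.** The Euclidean norm is $\|\cdot\|$. We write $\mathcal P_K$ for the projection onto $K$ and $\mathcal T(x)$ for the tangent cone of $\mathcal X$ at $x$. The all-ones vector is $\mathbf 1$, the identity matrix is $\mathbf I$, and $1\{\cdot\}$ is an indicator.

## 2 Problem Formulation

A network of $n\ge2$ nodes is to solve
$$\text{minimize } f(x)=\sum_{i=1}^n f_i(x)\quad\text{over }x\in\mathcal X, \tag{1}$$
where $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most $R$. Let $x^*$ be a solution and $f^*=f(x^*)$. Node $i$ knows $f_i$, and it hears from node $j$ when $a_{ij}>0$.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and its subgradients at points of $\mathcal X$ have norm at most $C_i$. We set $C=\sum_iC_i>0$.

**Assumption 2.** The matrix $A=(a_{ij})$ is doubly stochastic and irreducible.

Unlike [1], we allow nondifferentiable functions and directed or periodic networks. Note the trivial bound $f-f^*\le CR$ on $\mathcal X$.

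Let $H_{jk}$ be the expected number of steps that the Markov chain with transition matrix $A$ needs to reach $k$ from $j$, with $H_{kk}=0$. Define
$$H=\max_{j,k}H_{jk},\qquad B_{jk}=\frac1n\sum_{l}H_{lk}-H_{jk},\qquad \omega=\max_{j,k}\frac{|B_{jk}-B_{kj}|}{2H}.$$
Then $|B_{jk}|\le H$ and $0\le\omega\le1$. The following facts are standard [12].

**Proposition 1.** *Under Assumption 2,*
$$\sum_l a_{jl}H_{lk}-H_{jk}=n\,1\{j=k\}-1. \tag{2}$$
*If $A$ is symmetric then $\omega=0$. If $\sigma_2<1$ then $H\le\sqrt2\,n/(1-\sigma_2)$.*

*Proof.* Equation (2) follows by conditioning on the first step, since the mean return time to each node is $n$. Hence $(\mathbf I-A)B=n\mathbf I-\mathbf 1\mathbf 1^T$ and $\mathbf 1^TB=0$. By irreducibility these equations determine $B$. For symmetric $A$ they are solved by $n$ times the pseudoinverse of $\mathbf I-A$, which is symmetric. Each column of $B$ is orthogonal to $\mathbf 1$, so it has norm at most $n/(1-\sigma_2)$. The last claim now follows from $H_{jk}=B_{kk}-B_{jk}$. ∎

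## 3 Distributed Gradient Methods under Time-Varying Delays

At time $t$, node $i$ holds the estimate that node $j$ had at time $t-\tau_{ij}(t)$. It moves toward the values it holds with gain $\beta>0$, and along a negative subgradient with stepsize $\alpha(t)$. Stepsizes are always nonnegative, Borel and locally bounded.

> **Algorithm 1.**
>
> 1. *Initialize:* node $i$ has an arbitrary Borel history $x_i(t)\in\mathcal X$, $t\le0$.
> 2. *Iteration:* for $t\ge0$, with $g_i(t)\in\partial f_i(x_i(t))$,
> $$\dot x_i(t)=\mathcal P_{\mathcal T(x_i(t))}\Big[\beta\sum_j a_{ij}\big(x_j(t-\tau_{ij}(t))-x_i(t)\big)-\alpha(t)g_i(t)\Big]. \tag{3}$$

For $\tau_{ij}(t)\equiv\tau$ this is the algorithm of [1]. A *trajectory* is a family of $\mathcal X$-valued functions, locally absolutely continuous on $[0,\infty)$, that satisfies (3) almost everywhere with Borel $g_i$. Our results hold for every trajectory.

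**Assumption 3.** The delays are Borel functions with $0\le\tau_{ij}(t)\le\bar\tau_{ij}$.

Delays may jump, and messages may arrive out of order. Since we argue one trajectory at a time, the delays may also be chosen by an adversary who observes the estimates. We write
$$\tau=\max_{i,j}\bar\tau_{ij},\qquad \bar\tau=\frac1n\sum_{i,j}a_{ij}\bar\tau_{ij},\qquad \rho=1+\beta\bar\tau,\qquad \Theta=H\Big(\frac1\beta+\bar\tau\Big).$$

## 4 Convergence Results

We first bound the error for general stepsizes, then choose the stepsizes, and finally show that no other choice gives a better order.

**Lemma 1.** *Suppose Assumptions 1–3 hold and $\beta>0$. Let $t_0\ge0$ and $L=t-t_0>\tau$. Let $\alpha$ be nonincreasing and Lipschitz on $[t_0,t]$, and positive on $[t_0,t)$. Then for every node $i$,*
$$f(x_i(t))-f^*\le\frac{n\rho R^2}{2\int_{t_0+\tau}^t\alpha(u)\,du}+\frac{\alpha(t_0)HC^2}{n\beta}\,(5+2\omega\Gamma), \tag{4}$$
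*with $\Gamma=\ln(1+L/\Theta)$. If $\alpha(u)=\alpha(t_0)(t-u)/L$ on $[t_0,t]$, then (4) also holds with $\Gamma=1+(\tau/L)\ln(1+L/\Theta)$.*

*Proof sketch.* We trace $x_i(t)$ backward along a random walk and build an affine minorant of each $f_j$ from the subgradients met on the way. The sum of the minorants equals $f(x_i(t))$ at the start of the walk, and it can be compared with $f^*$ at the end. After quadratic corrections in the slopes, it is a submartingale, up to one term that involves only $B-B^T$. The full proof is in Section 6.1.

Our main result is the following.

**Theorem 1.** *Suppose Assumptions 1–3 hold, let $\beta>0$ be arbitrary, and let $t>0$.*

*(1) Let $\alpha(u)=\dfrac{n\rho R}{2C\sqrt{\Theta\max\{u,\Theta\}}}$. If $t\ge4\tau$, then for all $i$,*
$$f(x_i(t))-f^*\le\big(8+2\omega\ln(1+t/\Theta)\big)\,CR\sqrt{\Theta/t}.$$
*In particular, there is no logarithm when $A$ is symmetric.*

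*(2) Let $\alpha(u)=\dfrac{n\rho R}{C\sqrt{\Theta t}}\Big(1-\dfrac ut\Big)$ on $[0,t]$. If $t\ge\tau^2/\Theta$, then for all $i$,*
$$f(x_i(t))-f^*\le 11\,CR\min\big\{1,\sqrt{\Theta/t}\big\}.$$

The next theorem shows that $\Theta$ is the correct time scale on every network.

**Theorem 2.** *Fix $A$ satisfying Assumption 2, positive $\beta,C,R$, constant delays $\tau_{ij}(\cdot)\equiv\bar\tau_{ij}$, and a time $t>0$ with $t\ge\tau$. There are a set $\mathcal X\subset\mathbb R^2$ of diameter $R$, smooth functions satisfying Assumption 1 with $\sum_iC_i=C$, and a common constant history with the following property. For all stepsizes, even node-dependent ones, every $z$ in the convex hull of $\{x_i(u):1\le i\le n,\ u\le t\}$ satisfies*
$$f(z)-f^*\ge\frac{CR}{34}\min\big\{1,\sqrt{\Theta/t}\big\}.$$

*Proof sketch.* Two nodes pull their estimates toward two lines that meet at an angle of order $\varepsilon$. Whatever the stepsize, a round trip of the walk between these nodes gains only $\mathcal O(\varepsilon^2R)$ in distance. There are $\mathcal O(1+t/\Theta)$ round trips on average. The full proof is in Section 6.3.

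Thus, for small $\epsilon$, the worst-case time that the best-tuned Algorithm 1 needs to reach error $\epsilon CR$ is $\Theta/\epsilon^2$, up to universal constants.

**Remark.** Tuning is not needed for convergence. Take the stepsize $\alpha(u)=\min\{1,u^{-1/2}\}$ of [1] and suppose $\sigma_2<1$. Lemma 1 with $t_0=t/2$ and Proposition 1 give, for $t\ge\max\{2,4\tau\}$,
$$f(x_i(t))-f^*\le\frac1{\sqrt t}\Big[2n(1+\beta\bar\tau)R^2+\frac{2C^2\big(5+2\omega\ln(1+t/\Theta)\big)}{\beta(1-\sigma_2)}\Big].$$
This holds for every gain. The bound of [1] requires $\gamma<1$ and contains the factor $\beta^{-3}(1-\gamma)^{-2}$.

## 5 Examples

Since the bounds match, we can compare designs by computing $\Theta$.

*The gain.* Any $\beta\ge1/\bar\tau$ gives $\Theta\le2H\bar\tau$, which is within a factor two of the infimum over $\beta$. With a uniform delay, the condition $\gamma<1$ forces $\Theta>H\tau/\ln(1/\sigma_2)$. On poorly connected networks that condition therefore slows the algorithm itself.

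*One slow link.* For $A=\mathbf 1\mathbf 1^T/n$ we have $H=n$. If every link has delay $\tau$, then $\Theta=n/\beta+n\tau$. If one directed link has delay $\tau$ and the others have none, then $\Theta=n/\beta+\tau/n$.

*Rings.* The undirected ring with $a_{i,i\pm1}=1/2$ has $H=\lfloor n^2/4\rfloor$. The directed ring with $a_{ii}=a_{i,i+1}=1/2$ has $H=2(n-1)$, although its gap $1-\sigma_2$ is of order $n^{-2}$. The spectral gap can thus be a poor guide to the convergence time.

## 6 Proofs of Main Results

We begin with two tools. Both allow node-dependent stepsizes $\alpha_i(t)$ and arbitrary finite Borel delays. The first absorbs the projection into the subgradient, and is a variant of the projection estimate in [1]. Let $r_i(t)=\beta\sum_ja_{ij}(x_j(t-\tau_{ij}(t))-x_i(t))$.

**Lemma 2.** *For almost every $t$ we have $\dot x_i=r_i-\alpha_iG_i$, where $\|G_i\|\le C_i$ and*
$$f_i(y)\ge f_i(x_i)+\langle G_i,y-x_i\rangle\quad\text{for all }y\in\mathcal X.$$

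*Proof.* Write $\mathcal P$ for the projection onto $\mathcal T(x_i)$. By convexity $r_i\in\mathcal T(x_i)$, so $\mathcal P[r_i]=r_i$. If $\alpha_i=0$, take $G_i=g_i$. Otherwise put $v=r_i-\alpha_ig_i$ and $G_i=(\mathcal P[r_i]-\mathcal P[v])/\alpha_i$. Nonexpansiveness gives $\|G_i\|\le\|g_i\|$. Moreover $\alpha_i(G_i-g_i)=v-\mathcal P[v]$ lies in the polar cone of $\mathcal T(x_i)$, so $\langle G_i-g_i,y-x_i\rangle\le0$. ∎

**The backward walk.** Fix a trajectory, a node $i$ and times $t>t_0\ge0$. We define a random node $I(s)$ and a physical time $T(s)$, for $s\ge0$, starting from $(i,t)$. A Poisson clock rings at rate $\beta$. Between rings, $I$ is constant and $\dot T=-1$. At a ring, the pair $(j,u)$ moves to $(k,u-\tau_{jk}(u))$ with probability $a_{jk}$. Set
$$S=\inf\{s:T(s)\le t_0\}\le t-t_0,\qquad X(s)=x_{I(s)}(T(s)),\qquad G(s)=G_{I(s)}(T(s)).$$
All expectations refer to this walk. The trajectory itself is deterministic.

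Every process $Y$ used below is adapted and bounded on $[0,S]$, and is absolutely continuous with bounded derivative between rings. Let $Y^k(s)$ be the value it would take if the clock rang at $s$ and selected $k$. Its *drift* is
$$\mathcal LY=\dot Y+\beta\sum_ka_{Ik}(Y^k-Y).$$
Rings that select $k$ have intensity $\beta a_{Ik}$. By the compensation formula [16], the expected sum of a bounded predictable process over these rings equals its expected integral against that intensity. Hence, for every stopping time $S'\le S$,
$$\mathbb E\,Y(S')=Y(0)+\mathbb E\int_0^{S'}\mathcal LY\,ds. \tag{5}$$

Since $T$ has unit speed between rings, Lemma 2 applies for almost every $s<S$. In $\mathcal LX$ the jump term cancels $r_I$. Together with (2), this gives
$$\mathcal LX=\alpha_I(T)\,G,\qquad \mathcal LH_{Ik}=-\mathcal LB_{Ik}=\beta\big(n\,1\{I=k\}-1\big). \tag{6}$$
The delays do not appear in these identities.

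Two rules follow from the definition of $\mathcal L$. The usual product rule holds when one factor has no jumps. Also,
$$\mathcal L(\eta Y)\ge\eta\,\mathcal LY\quad\text{if $Y\ge0$ and $\eta$ is nondecreasing along every path.} \tag{7}$$

Finally we abbreviate
$$h=H/\beta,\qquad b_{jk}=B_{jk}/\beta,\qquad w_j=nC_j/C,\qquad \delta_j=\sum_ka_{jk}\bar\tau_{jk}.$$
Thus $|b_{jk}|\le h$ and $\Theta=h\rho$. The averages of $w_j$ and $\delta_j$ over the nodes are $1$ and $\bar\tau$.

### 6.1 Proof of Lemma 1

Let $\eta(s)=\alpha(\max\{T(s),t_0\})/n$. This process is nondecreasing and at most $\eta_0=\alpha(t_0)/n$. By (6), $\mathcal LX=n\eta G$. Put
$$\Lambda=\frac1{n\rho}\int_{t_0+\tau}^t\alpha(u)\,du\le\frac{\eta_0L}{\rho}.$$

**(a) A weight that measures progress.** Define
$$J(s)=\int_0^s\eta\,w_I\,ds',\qquad K(s)=\frac1\rho\int_{(0,s]}\eta(s'-)\,d(-T(s')).$$
Just before the walk passes a physical time $u$, continuously or by a jump, its physical time is at most $u+\tau$. Each $u\in(t_0,t-\tau)$ that has been passed is therefore counted in $K$ with weight at least $\alpha(u+\tau)/(n\rho)$. Consequently,
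$$K(S)\ge\Lambda,\qquad K(s)\ge\frac1{n\rho}\int_{\min\{T(s)+\tau,\,t\}}^t\alpha(u)\,du\quad(s<S). \tag{8}$$

Let $v_j=w_j+(1+\beta\delta_j)/\rho$. These numbers have average $2$, and Assumption 3 gives $\mathcal L(J+K)\le\eta v_I$. Let
$$e_j=\frac1{n\beta}\sum_kH_{jk}v_k\in[0,2h].$$
By (6), $\mathcal Le_I=v_I-2$. Define $\lambda=4\eta_0h+J+K-\eta e_I$. Using (7), we obtain
$$\mathcal L\lambda\le2\eta,\qquad \lambda(0)\le4\eta_0h,\qquad \lambda-\eta h\ge\eta_0h+J+K. \tag{9}$$
Let $S'$ be the minimum of $S$ and the first time at which $J=\Lambda$. By (8) and (9),
$$J(S')\le\Lambda\le\lambda(S'). \tag{10}$$

**(b) Affine minorants.** For each node $j$ we construct an affine function $m_j(s,\cdot)$ with slope $p_j(s)$. Initially it is a supporting affine function of $f_j$ at $x_i(t)$. It evolves by
$$\partial_s m_j(s,y)=\nu\,1\{I=j\}\big(f_I(X)+\langle G,y-X\rangle-m_j(s,y)\big),\qquad \nu=\frac{n\eta}{\lambda-\eta b_{II}}.$$
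By (9), $0\le\nu\le n/h$. Thus $m_j$ is a weighted average of its initial value and of minorants supplied by Lemma 2. It follows that $m_j\le f_j$ on $\mathcal X$ and $\|p_j\|\le C_j$.

Let $P=\sum_jp_j$, so that $\|P\|\le C$. The slopes have no jumps, and only $p_I$ changes. Hence $\dot P=\dot p_I$ and
$$(\lambda-\eta b_{II})\dot P=n\eta(G-p_I),\qquad \|\dot P\|\le\frac{2C\dot J}{\eta_0h+J+K}. \tag{11}$$
The inequality uses (9), $\|G-p_I\|\le2C_I$ and $n\eta C_I=C\dot J$. For $M(s)=\sum_jm_j(s,X(s))$, the product rule gives
$$\mathcal LM=\nu\big(f_I(X)-m_I(s,X)\big)+\langle P,\mathcal LX\rangle\ge n\eta\langle P,G\rangle. \tag{12}$$

**(c) The Lyapunov function.** Define
$$W=\frac32hC^2+\sum_kb_{Ik}\langle P,p_k\rangle-\frac12\sum_{j,k}b_{jk}\langle p_j,p_k\rangle,\qquad V=M+\eta W-\frac\lambda2\|P\|^2 .$$
Since $|b_{jk}|\le h$ and $\sum_k\|p_k\|\le C$, we have $0\le W\le3hC^2$.

By (6), the jumps of $I$ contribute $\|P\|^2-n\langle P,p_I\rangle$ to $\mathcal LW$. Adding the derivative due to $\dot p_I=\dot P$ gives
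$$\mathcal LW=\|P\|^2-n\langle P,p_I\rangle+b_{II}\langle P,\dot P\rangle+\frac12\sum_k(b_{Ik}-b_{kI})\langle\dot P,p_k\rangle .$$
The last term is at least $-\omega hC\|\dot P\|$. By (9) we also have
$$\mathcal L\Big(\frac\lambda2\|P\|^2\Big)\le\lambda\langle P,\dot P\rangle+\eta\|P\|^2 .$$
Combine these two relations with (7) and (12). The terms $\eta\|P\|^2$ cancel, leaving
$$\mathcal LV\ge\big\langle P,\;n\eta(G-p_I)-(\lambda-\eta b_{II})\dot P\big\rangle-\eta\,\omega hC\|\dot P\|.$$
The inner product vanishes by (11). Therefore
$$\mathcal LV\ge-2\omega hC^2\,\frac{\eta\dot J}{\eta_0h+J+K}. \tag{13}$$

**(d) The endpoints.** We have $M(0)=f(x_i(t))$, so (9) gives $V(0)\ge f(x_i(t))-2\eta_0hC^2$. At all times,
$$M=\sum_jm_j(s,x^*)+\langle P,X-x^*\rangle\le f^*+R\|P\|.$$
Maximizing over $\|P\|$ and using (10) gives $V(S')\le f^*+R^2/(2\Lambda)+3\eta_0hC^2$. Now (5) and (13) yield
$$f(x_i(t))-f^*\le\frac{R^2}{2\Lambda}+5\eta_0hC^2+2\omega hC^2\,\mathbb E Z,\qquad Z=\int_0^{S'}\frac{\eta\dot J\,ds}{\eta_0h+J+K}.$$
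It remains to show that $Z\le\eta_0\Gamma$. By (10),
$$\int_0^{S'}\frac{\dot J\,ds}{\eta_0h+J}\le\ln\Big(1+\frac{\Lambda}{\eta_0h}\Big)\le\ln\Big(1+\frac L\Theta\Big). \tag{14}$$
Since $\eta\le\eta_0$, this proves the first claim.

For the linear stepsize, let $U=t-T$. For $s<S$ we have $\eta=\eta_0U/L$, and (8) gives $K\ge\eta_0\max\{U-\tau,0\}^2/(2\rho L)$. Hence
$$\eta\le\frac{\eta_0\tau}L+\sqrt{\frac{2\eta_0\rho K}L}.$$
By (14), the first term contributes at most $\eta_0(\tau/L)\ln(1+L/\Theta)$ to $Z$. Since $J+K\ge2\sqrt{JK}$, the second contributes at most
$$\sqrt{\frac{2\eta_0\rho}L}\int_0^\Lambda\frac{dJ}{2\sqrt J}=\sqrt{\frac{2\eta_0\rho\Lambda}L}\le\eta_0,$$
because $\Lambda\le\eta_0L/(2\rho)$ for this stepsize. ∎

### 6.2 Proof of Theorem 1

(1) If $t<2\Theta$, the claim follows from the trivial bound. Otherwise apply Lemma 1 with $t_0=t/2$. Since $\tau\le t/4$, the integral in (4) is at least $t\alpha(t)/4$, so the first term is at most $4CR\sqrt{\Theta/t}$. Also
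$$\frac{\alpha(t_0)HC^2}{n\beta}=\frac{CR}{\sqrt2}\sqrt{\Theta/t}.$$
The claim follows because $4+5/\sqrt2<8$.

(2) By the trivial bound we may assume $t\ge100\Theta$. Then $\tau\le\sqrt{\Theta t}\le t/10$. Apply the second part of Lemma 1 with $t_0=0$. From $\ln(1+x)\le\sqrt x$ we get $\Gamma\le1+\tau/\sqrt{\Theta t}\le2$. Since $\int_\tau^t\alpha=\alpha(0)(t-\tau)^2/(2t)$, the right side of (4) is at most
$$\Big(\frac{t^2}{(t-\tau)^2}+9\Big)CR\sqrt{\Theta/t}\le11\,CR\sqrt{\Theta/t}.\qquad∎$$

### 6.3 Proof of Theorem 2

**(a) The instance.** Choose nodes $j_+,j_-$ with $H_{j_+j_-}=H$. Set
$$r=\frac R2,\qquad \varepsilon^{-2}=22\Big(1+\frac t\Theta\Big),\qquad \zeta=\frac{\varepsilon R}{20},\qquad \phi(z)=\sqrt{z^2+\zeta^2}-\zeta .$$
Write $x=(x^{(1)},x^{(2)})$ and define
$$\mathcal X=\{x:\|x\|\le r,\ |x^{(2)}|\le\varepsilon r\},\qquad f_{j_\pm}(x)=\frac{C}{2\sqrt{1+\varepsilon^2}}\;\phi\big(x^{(2)}\mp\varepsilon x^{(1)}\big).$$
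All other functions are zero, and all histories equal $(r,0)$. Assumption 1 holds with $C_{j_\pm}=C/2$, and $f^*=f(0)=0$.

On $\mathcal X$ we have $\langle\nabla f_j(x),x\rangle\ge0$. When $|x^{(2)}|=\varepsilon r$, the second component of $\nabla f_j(x)$ is zero or has the sign of $x^{(2)}$. Thus $-\nabla f_j(x)\in\mathcal T(x)$, so the projection in (3) is inactive and $G_j=\nabla f_j(x_j)$. In particular, (3) is a delay equation that is Lipschitz in the state, and it has a unique trajectory.

**(b) The duration of the walk.** Start the walk from any node $i$ and any time $u\in(0,t]$, with $t_0=0$. Let $c_j=\frac1n\sum_kH_{jk}\delta_k\in[0,H\bar\tau]$. By (6), $\mathcal Lc_I=\beta(\delta_I-\bar\tau)$. Under Assumption 3 it follows that
$$\mathcal L(-T-c_I)\le\rho, \tag{15}$$
with equality for the constant delays considered here. Since $T(S)\ge-\tau$, (5) gives $\rho\,\mathbb ES\le t+\tau+H\bar\tau\le2t+\Theta$. Equivalently,
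$$\beta\,\mathbb ES/H\le1+2t/\Theta .$$

**(c) The number of round trips.** Let $\xi(s)=1$ if the walk has visited $j_+$ and has not visited $j_-$ since its latest visit to $j_+$. Otherwise let $\xi(s)=-1$. Let $N(s)$ count the changes of $\xi$, and let $N_+(s)$ count the changes to $1$. Then $N\le2N_++1$.

Consider $D=H_{Ij_-}1\{\xi=1\}\in[0,H]$. While $\xi=1$, (2) gives $\mathcal LD=-\beta$. While $\xi=-1$, we have $\mathcal LD=H\,\mathcal LN_+$. In both cases $H\,\mathcal LN_+\le\mathcal LD+\beta$. By (5), $\mathbb EN_+(S)\le1+\beta\,\mathbb ES/H$, and so
$$\mathbb EN(S)\le5+4t/\Theta .$$

**(d) The progress made.** Let $Y=X^{(1)}+\varepsilon\xi X^{(2)}$. At every node, the vector $(1,\varepsilon\xi)$ is orthogonal to $G$. By (6), whatever the stepsizes,
$$\mathcal LY=\varepsilon\beta\sum_ka_{Ik}(\xi^k-\xi)(X^k)^{(2)}\le2\varepsilon^2r\,\mathcal LN .$$
We have $Y(S)=r$ and $Y(0)\le x_i^{(1)}(u)+\varepsilon^2r$. Thus (5) gives
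$$x_i^{(1)}(u)\ge r-\varepsilon^2r\,(11+8t/\Theta)\ge r/2 .$$
Every $z$ in the stated convex hull therefore has $z^{(1)}\ge R/4$. Using $\phi(\cdot)\ge|\cdot|-\zeta$, we conclude that
$$f(z)\ge\frac{C(\varepsilon z^{(1)}-\zeta)}{\sqrt{1+\varepsilon^2}}\ge\frac{CR}{5\sqrt{1+\varepsilon^{-2}}}\ge\frac{CR}{5\sqrt{45\max\{1,t/\Theta\}}}.$$
Since $5\sqrt{45}<34$, the proof is complete. ∎

## 7 Concluding Remarks

For given $C$ and $R$, the worst-case convergence time of the continuous-time gradient consensus method is governed by the single quantity $H(\beta^{-1}+\bar\tau)$. Delays that vary arbitrarily below given bounds cost only a constant factor more than constant delays equal to those bounds.

Two questions remain open. We do not know whether the logarithm in Theorem 1(1) is necessary for nonsymmetric weights, although Theorem 1(2) and Theorem 3 below both avoid it. We have also not treated discrete time or noisy gradients, where further error terms arise.

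## References

[1] T. T. Doan, C. L. Beck, R. Srikant. On the convergence rate of distributed gradient methods for finite-sum optimization under communication delays. arXiv:1708.03277, 2017.

[2] A. Nedić, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automatic Control*, 2009.

[3] P. Lin, W. Ren, Y. Song. Distributed multi-agent optimization subject to nonidentical constraints and communication delays. *Automatica*, 2016.

[4] X. Wu, C. Liu, S. Magnússon, M. Johansson. Asynchronous distributed optimization with delay-free parameters. arXiv:2312.06508.

[5] Y. Zhou, S. Pu. Asynchronous decentralized SGD under non-convexity: a block-coordinate descent framework. arXiv:2505.10322.

[6] K. Tsianos, M. Rabbat. Distributed dual averaging for convex optimization under communication delays. *American Control Conference*, 2012.

[7] M. Even, H. Hendrikx, L. Massoulié. Asynchronous speedup in decentralized optimization. arXiv:2106.03585.

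[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. arXiv:1806.00291.

[9] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. Preprint, 2023.

[10] A. Defazio, A. Cutkosky, H. Mehta, K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. Preprint, 2023.

[11] H. Wu, C. Yin, Y. Dai, L. Wang. Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992.

[12] D. Aldous, J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.

[13] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[14] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optimization*, 2015.

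[15] M. Even. Stochastic gradient descent under Markov-chain sampling schemes. arXiv:2302.14428.

[16] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[17] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. *FOCS*, 2003.

## A Appendix

### A.1 Extension to unknown and unbounded delays

We now drop Assumption 3 and allow arbitrary finite nonnegative Borel delays. Each node keeps and transmits two further variables, $q_i\in\mathbb R$ and $y_i\in\mathbb R^d$. They vanish for $t\le0$ and obey
$$\dot q_i=\beta\sum_ja_{ij}\big(q_j(t-\tau_{ij}(t))-q_i\big)+1,\qquad \dot y_i=\beta\sum_ja_{ij}\big(y_j(t-\tau_{ij}(t))-y_i\big)+x_i .$$
The output is the ratio $z_i=y_i/q_i$, a normalization reminiscent of push-sum [17]. Let
$$\kappa=\max_j\sum_k|B_{jk}|\frac{C_k}{C}\le H,\qquad \mu=\frac\kappa\beta .$$
Node $i$ runs (3) with the stepsize
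$$\alpha_i(t)=\frac{nR}{2C\sqrt{\mu(\mu+q_i(t))}},$$
which requires no knowledge of the delays.

**Theorem 3.** *Under Assumptions 1 and 2, for all $i$ and $t>0$,*
$$f(z_i(t))-f^*\le15\,CR\sqrt{\mu/q_i(t)}. \tag{16}$$
*If $t-\tau_{jk}(t)\to\infty$ on every link, then $q_i(t)\to\infty$. Under Assumption 3, $q_i(t)\ge t/(1+\beta\tau)$, and the error is at most $22\,CR\sqrt{\Theta/t}$ for all $t>0$.*

The hard instance of Theorem 2 concentrates $C$ on two nodes, and (16) can be much smaller when the constants are spread evenly. Suppose $C_k=C/n$ and $\sigma_2<1$. Then $B/n=\sum_{m\ge0}(A^m-\mathbf 1\mathbf 1^T/n)$, and the rows of the $m$-th term have $\ell_1$ norm at most $\min\{2,\sqrt n\,\sigma_2^m\}$. Hence $\kappa=\mathcal O(\ln n/(1-\sigma_2))$.

*Proof.* Translate so that $x^*=0$ and $f_j(0)=0$ for all $j$. Run the walk from $(i,t)$ with $t_0=0$. Write $Q=q_I(T)$, $q=q_i(t)$ and $\eta=R/(2C\sqrt{\mu(\mu+Q)})$. Then $\mathcal LQ=-1$ and $\mathcal L\,y_I(T)=-X$. By (5), $q=\mathbb ES>0$ and $y_i(t)=\mathbb E\int_0^SX\,ds$. Thus $z_i(t)\in\mathcal X$, and Jensen's inequality gives
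$$q\,f(z_i(t))\le\mathbb E\int_0^Sf(X)\,ds. \tag{17}$$

Define a moving average $Y\in\mathcal X$ by $Y(0)=X(0)$ and $\dot Y=(1+w_I)(X-Y)/\mu$. Let $D=\|X-Y\|$ and
$$\Psi=-\frac{10R^2+2\|Y\|^2-\|X+Y\|^2}{4\eta}\le0,\qquad \psi=\sum_kb_{Ik}f_k(Y),\qquad|\psi|\le\mu CR .$$

For fixed $Y$, the function $\Psi$ is jointly convex in $(X,Q)\in\mathcal X\times[0,\infty)$. To see this, put $c=10R^2+2\|Y\|^2$ and note that $3\|X+Y\|^2\le c$. The function $(c-\|v\|^2)^2$ has Hessian $8vv^T-4(c-\|v\|^2)\mathbf I$, so it is concave where $3\|v\|^2\le c$. Up to a positive constant, $-\Psi$ is the geometric mean of $\mu+Q$ and this function at $v=X+Y$. It is therefore concave.

By convexity, each jump of $\Psi$ is at least its linearization. Since $\partial_Q\Psi\le0$, $\mathcal LQ=-1$ and $\mathcal LX=n\eta G$, we get
$$\mathcal L\Psi\ge\frac n2\langle G,X+Y\rangle+\frac{(1+w_I)D^2}{2\mu\eta}.$$
By Lemma 2, $\frac12\langle G,X+Y\rangle\ge f_I(X)-\frac12C_ID\ge f_I(Y)-\frac32C_ID$. Each function $\sum_kb_{jk}f_k$ is $\mu C$-Lipschitz on $\mathcal X$, so (6) gives
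$$\mathcal L\psi\ge f(Y)-nf_I(Y)-(1+w_I)CD .$$
Adding these bounds and using $f(Y)\ge f(X)-CD$, we obtain
$$\mathcal L(\Psi+\psi)\ge f(X)-(1+w_I)\Big(\frac52CD-\frac{D^2}{2\mu\eta}\Big)\ge f(X)-\frac{25}{16}CR\sqrt\mu\,\frac{1+w_I}{\sqrt{\mu+Q}} . \tag{18}$$

To integrate the last term, let $N=2(\mu+Q)+\sum_kb_{Ik}C_k/C$. Then $\mu\le N\le3(\mu+Q)$ and $\mathcal LN=-(1+w_I)$. Concavity gives $\mathcal L\sqrt N\le-(1+w_I)/(2\sqrt N)$, so by (5),
$$\mathbb E\int_0^S\frac{1+w_I}{\sqrt{\mu+Q}}\,ds\le2\sqrt{3N(0)}\le6\sqrt{\mu+q}.$$
Also $-\Psi(0)\le5CR\sqrt{\mu(\mu+q)}$. Integrating (18) and using (17) now gives
$$q\,f(z_i(t))\le\frac{115}{8}CR\sqrt{\mu(\mu+q)}+2\mu CR .$$
This implies (16) when $q\ge225\mu$. For smaller $q$, (16) follows from the trivial bound.

Next suppose that $t-\tau_{jk}(t)\to\infty$ on every link, and fix an integer $m$. Choose $0=u_0<\dots<u_m$ such that $u-\tau_{jk}(u)>u_l$ on every link whenever $u\ge u_{l+1}-m$. A walk started after $u_m$ keeps $T>0$ until its $m$-th ring or until $s=m$, whichever comes first. The expectation of this time tends to infinity with $m$. Hence $q_i(t)=\mathbb ES\to\infty$.

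Finally, under Assumption 3 we have $\mathcal L(-T)\le1+\beta\tau$, so $q\ge t/(1+\beta\tau)$. Likewise (15) gives $\rho q\ge t-H\bar\tau\ge t-\Theta$. For $t\ge2\Theta$ this yields $\mu/q\le2\Theta/t$, and (16) is at most $22\,CR\sqrt{\Theta/t}$. For $t<2\Theta$ the trivial bound suffices. ∎
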